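# Learning from Aligned Users among Bots Takes Long Sessions or Exponentially Many Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Burashnikova et al. train a recommender system over blocks of items and cap the number of blocks per user at $B$ in order to resist bots. Their convergence theorem has no bots in it. It assumes that block gradients have mean squared error at most $\sigma^2$ and are, for each user, aligned with the true gradient up to a tolerance $a\in(0,1/2)$. We study what these conditions can guarantee when a fraction $\alpha\le 1/10$ of the $N$ users are bots. The loss is a general $\beta$-smooth function with initial gap $\Delta$, in any dimension. Each block yields one gradient, whose law may depend on the current weights.

For large $B$, the smallest squared gradient norm attainable with probability $3/4$ is $\Theta(\sigma\sqrt{\alpha\beta\Delta/B})$, for every $N$ between $1/\alpha$ and $\exp(\Omega(\sqrt B))$. The constant in the exponent depends on the other parameters. The lower bound holds for all randomized learners and for convex losses. It is matched by training on about $1/(10\alpha)$ users and ignoring all the others. When genuine block gradients have norm at most $\sigma$, as in our hard instances, we also show that exponentially many users bring the error down to $O(\alpha\sigma^2/B)$.

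## 1 Introduction

This paper determines how far the guarantee of $\mathtt{SAROS}_b$ [Burashnikova et al., 2022] can be extended to data that contain bots. That algorithm makes one gradient step per block of unclicked items followed by a click, and discards users whose number of blocks is outside an interval $[b,B]$. Since the blocks of a user are dependent, its analysis replaces unbiasedness by an alignment condition on each user. Without bots, and with $b=B$, it gives a squared gradient norm of order $\sigma\sqrt{\beta\Delta/(NB)}$.

Alignment appears favorable to robustness, because every genuine user points downhill. We show that it does not allow many users to be combined. To reach a small gradient norm $\epsilon$ in high dimension, a learner needs

$$B=\Omega\Big(\frac{\alpha\beta\Delta\sigma^2}{\epsilon^4}\Big)\qquad\text{or}\qquad N=\exp\Omega\Big(\frac{a^2\alpha^2\sigma^2}{\epsilon^2}\Big),$$

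even for convex losses (Theorem 1). In effect, $N$ is replaced by $1/\alpha$ in the rate above, whatever thresholds, momentum or robust aggregation are used. For bounded block gradients we prove that exponentially many users do overcome this barrier (Theorem 2). So the obstacle is the number of users needed, and not a failure of identifiability.

Earlier lower bounds do not give this result. The $\epsilon^{-4}$ bound of Arjevani et al. [2023] is non-convex and concerns the total number of gradients. The bounds of Shyam and Bullins [2026] and Vasin and Gasnikov [2026] concern a single biased oracle. With adversarial workers and unbiased gradients, Alistarh et al. [2018] prove a cost of order $\alpha^2\sigma^2/\epsilon^2$ per worker. The error floor of Karimireddy et al. [2022] for heterogeneous workers disappears under alignment, since one genuine user with a long session finds a stationary point. Shi et al. [2025] obtain a term of the same form as our bound on $B$, but for non-convex losses and for span methods that see the workers only through a worst-case robust aggregator.

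Two results from other settings are closest in spirit. Qiao [2018] shows that adversaries limit the gain from collaboration to $1/\alpha$ when each user needs a personal classifier. Kwon et al. [2022] prove a per-user lower bound for contextual bandits that holds unless there are superpolynomially many users.

## 2 Framework and Problem Setting

### 2.1 Learning Objective

The expected loss $\mathcal L:\mathbb R^d\to\mathbb R$ is $\beta$-smooth and satisfies $\mathcal L(0)-\inf\mathcal L\le\Delta$. There are $N$ users, drawn i.i.d. from a population, and each supplies $B$ blocks. At each step the learner chooses a user with a remaining block and weights $\omega\in\mathbb R^d$, and observes the block gradient $g$ at $\omega$. At the end it returns $\hat\omega$. It may be randomized, may interleave users, and knows all the numerical parameters.

**Assumption 1.** A user is a bot with probability at most $\alpha$, and is otherwise genuine. Bots reply arbitrarily. For a genuine user and every $\omega$, conditionally on the users drawn and on the past,

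1. $\mathbb E\|g-\nabla\mathcal L(\omega)\|^2\le\sigma^2$;
2. $|\mathbb E\langle\nabla\mathcal L(\omega),\nabla\mathcal L(\omega)-g\rangle|\le a^2\|\nabla\mathcal L(\omega)\|^2$.

Throughout, $0<a<1/2$ and $0<\alpha\le1/10$. An *instance* is a loss together with such a population. It is *bounded* if genuine replies also satisfy $\|g\|\le\sigma$.

These are the two inequalities of Burashnikova et al. [2022], in the conditional form in which their proof uses them. That proof uses nothing else about the blocks, and we impose nothing else. In particular, the loss need not be logistic, and the law of a block may depend on $\omega$, as it does when the weights select the items shown.

### 2.2 Algorithm SAROS on a Few Users

Put $N_0=\lfloor 1/(10\alpha)\rfloor$ and $T=N_0B$, so that $T\ge B/(20\alpha)$. A group of $N_0$ users contains no bot with probability at least $0.9$. The analysis of Burashnikova et al. then gives the following baseline.

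**Proposition 1.** *Run $\omega\leftarrow\omega-\eta g$ from the origin over the blocks of the first $N_0$ users, with $\eta=\min\{1/\beta,\sqrt{2\Delta/(\beta\sigma^2T)}\}$. Return one of the $T$ queried points uniformly at random. With probability at least $3/4$,*

$$\|\nabla\mathcal L(\hat\omega)\|^2=O\Big(\frac{\alpha\beta\Delta}{B}+\sigma\sqrt{\frac{\alpha\beta\Delta}{B}}\Big).$$

*Proof.* Condition on the absence of bots in the group. Smoothness and Assumption 1 give

$$\mathbb E\mathcal L(\omega-\eta g)\le\mathcal L(\omega)-\eta\big(1-a^2-\beta\eta(\tfrac12-a^2)\big)\|\nabla\mathcal L(\omega)\|^2+\tfrac12\beta\eta^2\sigma^2 .$$

The bracket is at least $1/2$. Summing over the steps, $\mathbb E\|\nabla\mathcal L(\hat\omega)\|^2\le2\Delta/(\eta T)+\beta\eta\sigma^2$. Markov's inequality concludes. ∎

If genuine gradients were unbiased, a standard argument [Nemirovski and Yudin, 1983] would do much better. The average of a group's $T$ replies at one point is within $\delta=\sigma\sqrt{10/T}$ of the gradient with probability at least $0.8$. Among logarithmically many groups, an average that is within $2\delta$ of a majority of the averages is then, with high probability, within $3\delta$ of the gradient. After $\lceil\beta\Delta/\delta^2\rceil$ gradient steps with these estimates, a random iterate has squared gradient norm $O(\alpha\sigma^2/B)$. For fixed values of the other parameters this uses $O(B\log B)$ users.

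## 3 Lower Bound Analysis

The following theorem shows that no comparable improvement is possible under Assumption 1.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that*

$$\epsilon^2\le c\beta\Delta,\qquad B\le c\,\frac{\alpha\beta\Delta\sigma^2}{\epsilon^4},\qquad \ln\frac N\alpha+\ln^2(2B)\le c\,\frac{a^2\alpha^2\sigma^2}{\epsilon^2}.\tag{1}$$

*Then, in some dimension polynomial in $N$, $B$ and $1/\alpha$, every learner has a bounded instance with a convex loss on which $\|\nabla\mathcal L(\hat\omega)\|>\epsilon$ with probability at least $4/5$.*

Let $\mathcal E(N,B)$ be the infimum of the values $\epsilon^2$ such that, in every dimension, some learner achieves $\|\nabla\mathcal L(\hat\omega)\|\le\epsilon$ with probability $3/4$ on every instance.

**Corollary 1.** *Fix $\alpha,a,\beta,\Delta,\sigma$ and let $B$ be large enough. For all $N$ with*

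$$\frac1\alpha\le N\le\exp\Big(\frac{\sqrt c}{2}\,a^2\alpha^{3/2}\sigma\sqrt{\frac{B}{\beta\Delta}}\Big),$$

*one has $\mathcal E(N,B)=\Theta(\sigma\sqrt{\alpha\beta\Delta/B})$, with absolute constants. The same holds if only bounded instances with convex losses are allowed.*

*Proof.* Apply Proposition 1, and Theorem 1 with $\epsilon^2=\sigma\sqrt{c\alpha\beta\Delta/B}$. ∎

The idea of the construction is as follows. There are $M$ items, one of which is targeted by the bots. A user of type $j$ pushes up the weights of a set $A_j$ of items, and is a bot exactly when $A_j$ contains the target. The loss grows with the excess of the target's weight over the average of the lowest tenth of the weights. When pushing $A_j$ fails to raise that lowest tenth, the user remains aligned by revealing one step of a private chain. The learner can advance $B$ steps in each of $N$ chains, but only $O(1/\alpha)$ chains count at once.

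### 3.1 Item Sets and Chains

Put

$$J=\lceil100N/\alpha\rceil^2,\quad m=\lceil32\alpha^{-1}\ln J\rceil,\quad M=10m,\quad\Lambda=128/\alpha,\quad n=B+1,\quad L=1+\ln n .$$

The first lemma is the usual random construction of a sampler [Zuckerman, 1997].

**Lemma 1.** *There are sets $A_1,\dots,A_J\subseteq[M]$ such that:*

1. *$|A_j|\le\alpha M$ for all $j$;*
2. *each item belongs to at most $\alpha J$ sets;*
3. *for every $E\subseteq[M]$ of size $m$, the set $S(E)=\{j:|A_j\cap E|<\alpha m/4\}$ has at most $\Lambda$ elements.*

*Proof.* Put each item in each set independently with probability $\alpha/2$. By Chernoff's bounds, the first two properties fail with probabilities at most $Je^{-\alpha M/6}$ and $Me^{-\alpha J/6}$. Also $\mathbb P(j\in S(E))\le e^{-\alpha m/16}$, independently over $j$. Since $J\le e^{\alpha m/32}$, the third property fails with probability at most

$$\binom{10m}{m}\big(Je^{-\alpha m/16}\big)^{\lceil\Lambda\rceil}\le(10e)^me^{-4m}\le e^{-m/2}.$$

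As $J\ge10^6$, $M\le J$ and $\alpha J\ge100\sqrt J$, the three bounds sum to less than one. ∎

The second lemma is a variant of the classical factorization of the triangular matrix of ones with logarithmic norm [Kwapień and Pełczyński, 1970]. Its last inequality keeps logarithms out of the rate.

**Lemma 2.** *There are $v_1,\dots,v_n,q_1,\dots,q_n\in\mathbb R^{2n}$ such that, with $w_s=q_s+\dots+q_n$,*

$$\langle q_s,v_t\rangle=\mathbf 1[s=t],\quad\|v_t\|^2=2,\quad\|q_s\|\le1,\quad\|w_s\|\le L,\quad\langle q_s,w_r\rangle\le4 .$$

*Proof.* We work in complex $L^2([-\frac12,\frac12])$ with the real part of the inner product. The $2n$ vectors below span a real space of dimension at most $2n$. Let $\mu(\theta)=\min\{n,1/(2|\theta|)\}$, so that $\int\mu=L$. Put

$$\rho=\frac{L}{L+\mu},\qquad v_t=\rho^{-1/2}e^{2\pi\mathrm it\theta},\qquad q_s=\rho^{1/2}e^{2\pi\mathrm is\theta}.$$

The first three claims follow from orthonormality of the exponentials, $\int\rho^{-1}=2$ and $\rho\le1$. A sum of at most $n$ consecutive exponentials has modulus at most $\mu$. Hence $\|w_s\|^2\le\int\rho\mu^2\le L\int\mu=L^2$.

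Finally, $\langle q_s,w_r\rangle=\int K-\int(1-\rho)K$, where $K(\theta)=\sum_{k=r-s}^{n-s}\cos(2\pi k\theta)$ and $\int K\le1$. We use the classical bound $|\sum_{k=1}^p\sin(kx)/k|\le2$, valid for all $p$ and $x$. It shows that the integral of $K$ over any subinterval centered at zero has modulus at most $1+4/\pi$. The function $1-\rho$ takes values in $[0,1]$, and its superlevel sets are such intervals. Integrating over the levels gives $\langle q_s,w_r\rangle\le2+4/\pi<4$. ∎

Let $\gamma=1/(10n)$ and $Q=n+\lceil200n^2\ln(100Jn^{NB+2})\rceil$, and embed these vectors in $\mathbb R^Q$. Given orthogonal matrices $U_1,\dots,U_J$, write $v_{j,t}=U_jv_t$, and likewise $q_{j,s}$ and $w_{j,s}$. The chain of type $j$ is the convex function

$$h_j(z)=\max_{s\in[n]}h_{j,s}(z),\qquad h_{j,s}(z)=-\langle w_{j,s},z\rangle-5s+\gamma(n+1-s)\|z\| .$$

Maxima of this kind go back to Nemirovski and Yudin [1983]. The norm term, which handles unbounded queries, follows Garg et al. [2021]. The smoothing below follows Guzmán and Nemirovski [2015].

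For $x=(y,z_1,\dots,z_J)\in\mathbb R^M\times(\mathbb R^Q)^J$ and $\Gamma=4\sqrt{M/\alpha}$, define

$$\Phi(x)=\max_{|E|=m}\Big\{-\frac\Gamma m\sum_{i\in E}y_i+\sum_{j\in S(E)}h_j(z_j)\Big\},$$

$$F(x)=\min_{x'}\big\{\Phi(x')+\tfrac12\|x-x'\|^2\big\},\qquad f_i(x)=F(x)+\Gamma y_i .$$

The function $\Phi$ is convex and $(\Gamma+2L\sqrt\Lambda)$-Lipschitz. Put $H=2\Gamma+2L\sqrt\Lambda$. By the standard properties of the Moreau envelope, each $f_i$ is convex, $1$-smooth and $H$-Lipschitz, and $\Phi-H^2/2\le F\le\Phi$. In particular $f_i(0)\le0$.

Moreover, $\nabla F(x)\in\partial\Phi(\tilde x)$, where $\tilde x=x-\nabla F(x)$. By the rule for subgradients of a maximum, there is a distribution $\pi$ on sets $E$ of size $m$ such that

$$\nabla_yF(x)=-\frac\Gamma m\,\mathbb E_\pi\mathbf 1_E,\qquad\nabla_{z_j}F(x)=-\lambda_j(\bar w_j+\delta_j).\tag{2}$$

Here $\lambda_j=\pi\{E:j\in S(E)\}$ and $\|\delta_j\|\le1/10$. The vector $\bar w_j$ is a convex combination of those $w_{j,s}$ for which $h_{j,s}(\tilde z_j)=h_j(\tilde z_j)$. Let $s_j(x)$ be the largest such $s$.

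Let $d_{j,s}$ be the vector with $y$-part $\frac{4}{\alpha\Gamma}\mathbf 1_{A_j}$, with $z_j$-part $v_{j,s}$, and with zeros elsewhere. Lemmas 1 and 2 give $\|d_{j,s}\|^2\le3$. Put

$$\kappa_j(x)=-\langle\nabla F(x),d_{j,s_j(x)}\rangle .$$

**Lemma 3.** *For every $x$ the following hold.*

1. *$\kappa_j(x)\ge1/2$ for all $j$.*
2. *If $\langle q_{j,s},z_j\rangle\le\gamma\|z_j\|$ for all $s\ge t$, then $s_j(x)\le t$.*
3. *If $\langle q_{j,n},z_j\rangle\le\gamma\|z_j\|$ for all $j$, then $f_i(x)\ge-5n\Lambda-H^2/2$ for at least $9M/10$ items $i$.*

*Proof.* We have $\langle w_{j,s},v_{j,t}\rangle=1$ whenever $s\le t$. Hence (2) gives

$$\kappa_j(x)\ge\frac{4}{\alpha m}\mathbb E_\pi|A_j\cap E|+\lambda_j\Big(1-\frac{\sqrt2}{10}\Big)\ge(1-\lambda_j)+\frac{\lambda_j}2\ge\frac12 .$$

For the second claim, $\tilde z_j=z_j+\lambda_j(\bar w_j+\delta_j)$, so $\gamma\|\tilde z_j-z_j\|\le2L\gamma\le1/5$. For $t\le s<n$, Lemma 2 gives

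$$h_{j,s+1}(\tilde z_j)-h_{j,s}(\tilde z_j)=\langle q_{j,s},\tilde z_j\rangle-\gamma\|\tilde z_j\|-5\le4+\tfrac1{10}+\tfrac15-5<0 .$$

So no index above $t$ attains the maximum.

For the third claim, $h_j(z_j)\ge h_{j,n}(z_j)\ge-5n$ for all $j$. In the definition of $\Phi$, take for $E$ the indices of the $m$ smallest entries of $y$. For each $i\notin E$ this gives $\Phi(x)+\Gamma y_i\ge-5n\Lambda$. It remains to use $F\ge\Phi-H^2/2$. ∎

### 3.2 The Loss and the Users

Set

$$G=\frac{\sigma}{20\epsilon},\qquad\chi=\frac{80\epsilon^2}{\sigma},\qquad D=\frac{\beta\Delta}{4\chi^2}.$$

We have $H^2\le8\Gamma^2+8L^2\Lambda=O\big(\alpha^{-2}(\ln(N/\alpha)+\ln^2(2B))\big)$. For a small enough absolute $c$, conditions (1) therefore imply

$$1\le H\le aG,\qquad G^2\le D,\qquad10n\Lambda\le D .\tag{3}$$

We build an instance with smoothness $2$, gap $2D$, noise level $5G^2$ and target accuracy $G/4$. Replacing $\mathcal L$ by $\frac{2\chi^2}{\beta}\mathcal L(\frac{\beta}{2\chi}\,\cdot)$ and multiplying the replies by $\chi$ turns these four values into $\beta,\Delta,\sigma,\epsilon$.

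The functions $f_i$ must be bounded from below in a way that does not force the replies to reveal $i$. For $r\in\mathbb R$ and $\xi\in\mathbb R^Q$, let

$$\Psi(r,\xi)=\max_{\|p\|^2\le\tau\le1}\Big\{\tau r+\langle p,\xi\rangle-\frac D2(\tau^2+\|p\|^2)\Big\}.$$

The weights are $\omega=(x,\zeta)$ with $\zeta\in\mathbb R^Q$. For $i\in[M]$ and $k\in[Q]$, with $e_k$ the $k$-th basis vector, define

$$\mathcal L(\omega)=\Psi\big(f_i(x),\,G\zeta-2De_k\big),\qquad Z_k=\{\omega:\|G\zeta-2De_k\|<D\}.$$

The sets $Z_1,\dots,Z_Q$ are pairwise disjoint.

**Lemma 4.** *The loss $\mathcal L$ is convex, nonnegative and $2$-smooth, and $\mathcal L(0)\le2D$. Its gradient is $(\tau\nabla f_i(x),Gp)$, where $(\tau,p)$ is the maximizer in $\Psi$. For $\omega\notin Z_k$,*

$$\|\nabla\mathcal L(\omega)\|^2=\tau G^2+\tau^2\|\nabla f_i(x)\|^2.\tag{4}$$

*If $\omega\notin Z_k$ and $f_i(x)\ge-D$, then $\|\nabla\mathcal L(\omega)\|>G/4$.*

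*Proof.* The function $\Psi$ is the conjugate of a $D$-strongly convex function. So it is convex and $1/D$-smooth, with gradient $(\tau,p)$. It is nonnegative and nondecreasing in $r$. Hence $\mathcal L$ is convex and nonnegative, and $f_i(0)\le0$ gives $\mathcal L(0)\le2D$. The inner map $\omega\mapsto(f_i(x),G\zeta-2De_k)$ is $G$-Lipschitz, $f_i$ is $1$-smooth, and $0\le\tau\le1$. By the chain rule, $\mathcal L$ has smoothness at most $1+G^2/D\le2$.

Outside $Z_k$, the vector $\xi=G\zeta-2De_k$ has norm at least $D$. For fixed $\tau$, the best $p$ is the projection of $\xi/D$ on the ball of radius $\sqrt\tau$. Thus $\|p\|^2=\tau$, which gives (4).

It follows that $u=\sqrt\tau$ maximizes $u^2f_i(x)+u\|\xi\|-\frac D2(u^4+u^2)$ on $[0,1]$. If $f_i(x)\ge-D$, the derivative is at least $D(1-3u-2u^3)$, which is positive on $[0,1/4]$. So $\sqrt\tau>1/4$. ∎

Each user has a type $j$ drawn uniformly from $[J]$, and is a bot if $i\in A_j$. By Lemma 1 this has probability at most $\alpha$. Bots and genuine users follow the same rule. In $Z_k$ they return $\nabla\mathcal L(\omega)$. Elsewhere, using a fresh coin, they return

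$$g=\begin{cases}-2G^2\,(d_{j,s_j(x)},0)&\text{with probability }1/(2\kappa_j(x)),\\0&\text{otherwise.}\end{cases}\tag{5}$$

This is well defined by Lemma 3.

We check Assumption 1. Since $\|g\|\le2\sqrt3G^2$ and $\|\nabla\mathcal L\|\le\sqrt2G$, both $\|g\|$ and $\|g-\nabla\mathcal L\|$ are at most $5G^2$. This gives the first inequality and boundedness. The second inequality is trivial in $Z_k$. Outside $Z_k$, a genuine user has $i\notin A_j$, so $\langle\nabla f_i(x),d_{j,s_j(x)}\rangle=-\kappa_j(x)$ and $\mathbb E\langle\nabla\mathcal L,g\rangle=\tau G^2$. By (3) and (4),

$$|\mathbb E\langle\nabla\mathcal L,\nabla\mathcal L-g\rangle|=\tau^2\|\nabla f_i\|^2\le a^2\tau G^2\le a^2\|\nabla\mathcal L\|^2 .$$

Every user supplies exactly $B$ blocks, so the thresholds of $\mathtt{SAROS}_b$ remove no bot.

### 3.3 Proof of Theorem 1

Draw $i$ and $k$ uniformly and $U_1,\dots,U_J$ from the Haar measure, all independently. We may assume that the learner uses all $NB$ blocks. Consider the *ideal run*, in which rule (5) is applied everywhere, including in $Z_k$. This run is independent of $(i,k)$.

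**The ideal run is usually the true one.** The sets $Z_k$ are disjoint. So the probability that $Z_k$ contains a query or the output of the ideal run is at most $(NB+1)/Q\le0.01$. Otherwise the true run with the same random choices coincides with the ideal run. Also, the $N$ types are distinct except with probability $N^2/J\le0.01$.

**No chain is completed.** Condition on the learner's random seed and on the types, assumed distinct. A *script* is a word $(c_1,\dots,c_{NB})\in\{0,\dots,B\}^{NB}$, and it prescribes the replies as follows. If step $r$ is the $t$-th request to type $j$, the reply is $0$ when $c_r=0$, and is $-2G^2(d_{j,\min(c_r,t)},0)$ otherwise. We regard the output as an $n$-th query to every type $j\in[J]$.

Fix a script, a type $j$, and indices $t\le s\le n$. The $t$-th query to type $j$, when there is one, is determined by $(U_{j'})_{j'\ne j}$ and $v_{j,1},\dots,v_{j,t-1}$. The vector $q_s$ is orthogonal to $v_1,\dots,v_{t-1}$. Given these data, $q_{j,s}$ is therefore uniform on a centered sphere of radius at most one, in a subspace of dimension at least $Q-n$. By the standard bound on spherical caps, that query satisfies

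$$\mathbb P\big(\langle q_{j,s},z_j\rangle>\gamma\|z_j\|\big)\le e^{-(Q-n)\gamma^2/2}.$$

There are $n^{NB}$ scripts and at most $Jn^2$ triples $(j,t,s)$. By the choice of $Q$, with probability at least $0.99$ none of these events occurs.

In that case the ideal run follows a script. Indeed, suppose that its first $r-1$ replies agree with a script, and that step $r$ is the $t$-th request to type $j$. Part 2 of Lemma 3 gives $s_j(x)\le t$, so both outcomes of (5) extend the script. By induction, the output $\hat\omega=(\hat x,\hat\zeta)$ is the output of some script. It therefore satisfies the hypothesis of part 3 of Lemma 3.

**The output is not stationary.** The target $i$ is independent of the ideal run, the types and the matrices $U_j$. On the event just described, with conditional probability at least $0.9$,

$$f_i(\hat x)\ge-5n\Lambda-H^2/2\ge-D,$$

where the last step uses (3). By Lemma 4, the true run ends with $\|\nabla\mathcal L(\hat\omega)\|>G/4$ with probability at least $1-0.03-0.1>4/5$. Some fixed choice of $(i,k,U_1,\dots,U_J)$ achieves this probability. Rescaling completes the proof, in dimension $M+(J+1)Q$. ∎

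## 4 Convergence with Exponentially Many Users

The instances of Theorem 1 are bounded. On bounded instances, a restriction on $N$ is necessary.

**Theorem 2.** *There is a learner that uses $\exp(\mathrm{poly}(B,1/\alpha,\beta\Delta/\sigma^2))$ users and has the following guarantee. On every bounded instance, convex or not and in any dimension, $\|\nabla\mathcal L(\hat\omega)\|^2=O(\alpha\sigma^2/B)$ with probability at least $3/4$.*

The learner keeps a finite set of guesses for the gradient field, and each guess bets on the replies. It queries a point where the average guess is nearly zero, so that the total capital barely grows. The correct guess gains from genuine users unless the queried points are nearly stationary.

*Proof.* Apart from $N_0$ and $T$, auxiliary notation is local to this proof. Rescale so that $\beta=\sigma=1$, which replaces $\Delta$ by $\beta\Delta/\sigma^2$. Replace any reply of norm above one by zero. Alignment gives $\frac34\|\nabla\mathcal L\|^2\le\mathbb E\langle\nabla\mathcal L,g\rangle\le\|\nabla\mathcal L\|$, so $\|\nabla\mathcal L\|\le4/3$ everywhere.

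We use $K$ groups of $N_0$ users, one group after another, so each group gives $T$ replies. Put

$$k=400T^2,\quad\eta=\frac1{T\sqrt k},\quad h=\Big\lceil\frac\Delta{\eta^2}\Big\rceil,\quad R=\lceil\log_2(KT+1)\rceil,\quad Z=(2kR)^h .$$

Choose $K$ such that

$$Z\big(k\ln(1+4/\eta)+2T\big)\le K/50 .\tag{6}$$

Since $R$ is logarithmic in $K$, this is possible with $\ln K=O(h\ln(2hT))$. That gives the stated number of users.

**A tree of query points.** Each node $\nu$ has a position $\omega_\nu$, and the root is at the origin. Only nodes of depth less than $h$ are queried. The visits to a node are divided into epochs $e=0,\dots,R-1$, of $2^e$ visits each.

In each epoch the node runs the online principal component procedure of Boutsidis et al. [2015]. It starts with an empty list of vectors and a matrix $C=0$. Let $P$ be the projection on the span of the current list. After a reply $g$, add $(I-P)gg^\top(I-P)$ to $C$. Then, while $C$ has an eigenvalue above $2^e/k$, append a corresponding unit eigenvector to the list and remove that component from $C$.

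The list is orthonormal and orthogonal to the range of $C$. The total trace added is at most $2^e$, so the list has fewer than $k$ entries, denoted by $v_{\nu,e,r}$. When $v_{\nu,e,r}$ is appended, we create two children at $\omega_\nu\pm\eta v_{\nu,e,r}$. They are named by the word $\nu$ followed by the letter $(\pm,e,r)$. There are at most $Z$ pairs $(\nu,e)$ in which $\nu$ is a word of length less than $h$.

Each removed eigenvalue is at most $2^e/k+1$, and the removed components are orthogonal to each other and to the final $C$. So the sum of the matrices added during an epoch has operator norm at most $2^e/k+1$. For each visit, let

$$\rho=\langle\nabla\mathcal L(\omega_\nu),(I-P)g\rangle,$$

with $P$ taken before the update. The full lengths of the epochs entered by a node sum to at most twice its number of visits. Since $\|\nabla\mathcal L\|^2\le2$, over the whole run

$$\sum\rho^2\le4KT/k+2Z .\tag{7}$$

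**The guesses.** A *table* $\varphi$ assigns a multiple of $\eta$ to each triple $(\nu,e,r)$, where $\nu$ is a word of length less than $h$, $e<R$ and $r\in[k]$. We require $\sum_r\varphi(\nu,e,r)^2\le4$ for all $\nu,e$. We also require, for each word $(\varsigma_l,e_l,r_l)_{l\le h}$ with prefixes $\nu_l$,

$$\sum_{l=1}^h\varsigma_l\,\varphi(\nu_{l-1},e_l,r_l)\ge-3h\eta .\tag{8}$$

The set $\mathcal F$ of tables is fixed in advance, and $\ln|\mathcal F|\le Zk\ln(1+4/\eta)$. At an existing node, the *prediction* of $\varphi$ is $p_\varphi=\sum_r\varphi(\nu,e,r)v_{\nu,e,r}$. The sum is over the current list of the epoch containing the node's next visit. Thus $\|p_\varphi\|\le2$.

Any convex combination $\bar\varphi$ of tables satisfies (8). Hence some existing node of depth less than $h$ has $|\bar\varphi(\nu,e,r)|\le3\eta$ throughout its current list. Otherwise we could move $h$ times from the root to a child with $\varsigma\bar\varphi<-3\eta$, contradicting (8). At such a node,

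$$\|p_{\bar\varphi}\|\le3\eta\sqrt k=3/T .\tag{9}$$

After the run, define $\varphi^*(\nu,e,r)$ by rounding $\langle\nabla\mathcal L(\omega_\nu),v_{\nu,e,r}\rangle$ toward zero to a multiple of $\eta$. Set it to zero if that vector was never created. The norm condition holds because $\|\nabla\mathcal L\|\le4/3$. Applying smoothness along the existing part of a word gives

$$-\Delta\le\eta\sum_l\varsigma_l\varphi^*(\nu_{l-1},e_l,r_l)+\tfrac32h\eta^2,$$

which implies (8). So $\varphi^*\in\mathcal F$. At each visit,

$$|\langle\nabla\mathcal L(\omega_\nu)-p_{\varphi^*},g\rangle|\le|\rho|+1/T .\tag{10}$$

**The learner.** It keeps a distribution $\pi$ on $\mathcal F$, initially uniform. At the start of each group it sets $W(\varphi)=1$ for all $\varphi$. For each block it forms the average $\bar\varphi$ with weights proportional to $\pi(\varphi)W(\varphi)$, and queries a node satisfying (9). It then makes the multiplicative update of Cesa-Bianchi et al. [2007],

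$$W(\varphi)\leftarrow W(\varphi)\big(1+\tfrac14\langle p_\varphi,g\rangle\big),$$

and updates the tree. At the end of the group it multiplies $\pi(\varphi)$ by $1+W(\varphi)/300$ and normalizes. Its output is one of the $KT$ queried points, chosen uniformly.

**Analysis.** By (9), at the end of a group $\sum_\varphi\pi(\varphi)W(\varphi)\le(1+\frac3{4T})^T<3$, whatever the replies. So each normalizing factor is at most $1.01$. A group ending with $W(\varphi^*)\ge600$ multiplies $\pi(\varphi^*)$ by at least $3$ before normalization. Since $\pi(\varphi^*)\le1$, there are at most $\ln|\mathcal F|+K/100$ such groups.

A group with $\sum|\rho|>1$ has $\sum\rho^2>1/T$. By (7), there are at most $K/100+2ZT$ of these. By (6), at most $0.04K$ groups are of either kind. Call the other groups *regular*.

Within a group, let $\nabla_t$ be the true gradient at the $t$-th query. Put $X_t=\langle\nabla_t,g_t\rangle$ and $W^\circ=\prod_t(1+X_t/4)$. All factors of $W^\circ$ and $W(\varphi^*)$ are at least $1/2$. So (10) gives $\ln W^\circ\le\ln600+1$ in a regular group.

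In a group without bots, $\mathbb EX_t\ge\frac34\|\nabla_t\|^2$ given the past, and $X_t^2\le\|\nabla_t\|^2$. Using $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,

$$\mathbb E(1+X_t/4)^{-1}\le1-\|\nabla_t\|^2/16\le e^{-\|\nabla_t\|^2/16}.$$

Hence $\exp(\sum_t\|\nabla_t\|^2/16)/W^\circ$ has expectation at most one, and exceeds $100$ with probability at most $0.01$.

The group containing the output therefore satisfies

$$\sum_t\|\nabla_t\|^2\le16(\ln600+1+\ln100)\le200$$

with probability at least $1-0.1-0.04-0.01$. In such a group, at least nine tenths of the queries have $\|\nabla_t\|^2\le2000/T$. Since $T\ge B/(20\alpha)$, the theorem follows. ∎

## 5 Conclusion

We proved two results on learning from aligned users when some users are bots. First, for large $B$ and up to $\exp(\Omega(\sqrt B))$ users, the optimal squared gradient norm is of order $\sigma\sqrt{\alpha\beta\Delta/B}$. In this range no defense improves by more than a constant factor on running $\mathtt{SAROS}_b$ over about $1/(10\alpha)$ users, even for convex losses. Second, on bounded instances, exponentially many users reduce the error to $O(\alpha\sigma^2/B)$.

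A bot-tolerant guarantee that keeps improving with a realistic number of users must therefore use more than smoothness and Assumption 1. Candidates are the form of the logistic ranking loss and block laws that do not depend on the weights. We leave open the case $a=0$. We also leave open the location of the transition, which for fixed other parameters lies between $\ln N\asymp\sqrt B$ and $\ln N\asymp B^4\ln B$.
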